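# Sharp Uniform Convergence of Nonsmooth Gradients for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth pairwise losses of a linear model, empirical gradients converge uniformly to population gradients at the dimension-free rate $n^{-1/2}$. We ask what remains of this when the loss has a kink, as the hinge loss does. Suppose that the margin of a pair is anti-concentrated at the kink once either member of the pair is fixed. We prove that, for an arbitrary bounded feature map, averages over all pairs converge uniformly at the dimension-free rate $\sqrt{\log n/n}$. The same bound holds for the zero-one loss, and a minimax lower bound shows that the logarithm is necessary. Under the same assumption, the exact rate for $N$ independent pairs is $N^{-1/3}$. The usual reduction to $n/2$ disjoint pairs therefore loses in the exponent, and so does keeping $O(n)$ random pairs. As an application, we bound the population gradients of SGD on nonsmooth and nonconvex pairwise losses.

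## 1 Introduction

Ranking, AUC maximization and metric learning score a model on pairs of examples, so their empirical risks are U-statistics. Lei, Liu and Ying [12] analyzed stochastic gradient descent (SGD) for such problems. Their nonconvex results rest on the uniform convergence of gradients. For a smooth function of a linear score $\langle w,\phi(x,x')\rangle$, they obtain the dimension-free rate $n^{-1/2}$ [12, Corollary 13]. The proof passes to $\lfloor n/2\rfloor$ disjoint pairs, after which the problem is a pointwise one.

The examples and experiments of [12] also feature the hinge loss, whose gradient is discontinuous. In pointwise learning a kink is costly: dimension-free convergence of gradients fails in general, and a margin condition restores only a slower rate [8]. This leads to our question.

*Can averaging over all pairs take the place of smoothness?*

A rough count suggests that it might. In high dimension, a unit change of $w$ can move the scores of about $t^{-2}$ chosen examples by $t$. In pointwise learning, about $tn$ examples lie within $t$ of the kink, and all of them can be pushed across when $t\approx n^{-1/3}$. In pairwise learning, each example is near the kink in only a fraction $t$ of its pairs. Moving $t^{-2}$ examples then affects a fraction $1/(tn)$ of all pairs, which equals $t$ at $t\approx n^{-1/2}$. This count ignores features that belong to a pair rather than to one example, and it considers one scale at a time. It turns out to give the right exponent but not the right rate. We prove the following.

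1. Under conditional anti-concentration, nonsmooth gradients and zero-one risks averaged over all pairs converge uniformly at the rate $\Lambda\sqrt{\log n/n}$. Here $\Lambda$ is a scale-free product of the norm and anti-concentration parameters. The feature map and the dimension are arbitrary.

2. This rate is optimal, including the logarithm and the dependence on $\Lambda$. For the zero-one loss, the lower bound applies to every learner.

3. With $N$ randomly chosen labelled pairs, the minimax rate is $\Lambda\sqrt{\log n/n}+(\Lambda^2/N)^{1/3}$. In particular, no proof through disjoint pairs can give a rate better than $n^{-1/3}$.

4. For nonsmooth and nonconvex losses with weight decay, $T$ steps of pairwise SGD give a mean squared population gradient of order $T^{-1/2}+\log n/n$.

Sections 2 and 3 cover earlier work and the setting. Section 4 treats all pairs, Section 5 treats sampled pairs and SGD, and Section 6 concludes. The proofs are in the appendix.

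## 2 Related Work

We begin with uniform convergence for discontinuous functions of a linear score. Foster, Sekhari and Sridharan [8] proved dimension-free bounds for gradients of smooth generalized linear models, and showed that no such bound holds for a single ReLU. They also introduced a soft-margin condition that restores one, at a rate no faster than $n^{-1/4}$. Our assumption is a conditional, population version of that condition. Tight bounds for large-margin halfspaces appear in [11], and a uniform Dvoretzky–Kiefer–Wolfowitz inequality under tail and small-ball assumptions appears in [3]. All of these concern independent terms.

For pairwise zero-one losses, Clémençon, Lugosi and Vayatis [5] developed the theory under VC-type conditions. Under conditions of this kind, $O(n)$ sampled pairs preserve the $n^{-1/2}$ rate [4, 6]. In fixed dimension, a smoothing effect of pairs is classical. The maximum rank correlation estimator converges at rate $n^{-1/2}$ [13], whereas the pointwise maximum score estimator converges at rate $n^{-1/3}$ [10]. Those results concern the local error of a parameter estimate, and their extension to growing dimension depends polynomially on the dimension [7]. In fixed dimension the uniform deviation has order $n^{-1/2}$ in both cases, so the separation proved here does not arise.

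The closest result is [12, Corollary 13]. It needs a smooth loss, but no assumption on the distribution. We allow kinks and jumps, at the price of anti-concentration and a factor $\sqrt{\log n}$. Some distributional assumption is necessary by [8], and we show that the factor is necessary too.

Our proofs draw on several known ideas. Covers built by perceptron-type updates appear in [16]. Chaining with relative entropy is due to [1, 2], and its use on a double sample is as in [2, 14]. Deleting a few vertices to control an upper tail is the deletion method of [9], which we implement with an inequality of Talagrand [15]. The new steps are a uniform bound on degrees at all scales (Lemma B.2) and an approximation whose entropy budget is shared among the scales (Lemma A.1).

## 3 Problem Formulation

### 3.1 Pairwise Losses with a Kink

Let $S=(z_1,\dots,z_n)$, $n\ge4$, be an i.i.d. sample from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For a function $g$ on $\mathcal Z^2$, write
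$$Ug=\mathbb E\,g(Z,Z'),\qquad U_Sg=\frac1{n(n-1)}\sum_{i\ne j}g(z_i,z_j),$$
where $Z,Z'\sim\rho$ are independent. Let $U_{S,N}g$ be the average of $g(z_i,z_j)$ over $N$ index pairs $i\neq j$ drawn uniformly with replacement.

Let $\mathcal H$ be a separable Hilbert space, let $\phi:\mathcal Z^2\to\mathcal H$ satisfy $\|\phi\|\le\kappa$, and let $\tau:\mathcal Z^2\to\mathbb R$. The *margin* of $w\in\mathcal H$ is
$$M_w(z,z')=\langle w,\phi(z,z')\rangle-\tau(z,z').$$
Let $b$ map $\mathcal Z^2$ into the unit ball of a separable Hilbert space. For $\mathcal W\subset\mathcal H$, we study
$$h_w=\mathbb I[M_w>0]\,b,\qquad \Delta_n=\sup_{w\in\mathcal W}\|U_Sh_w-Uh_w\|,$$
and define $\Delta_{n,N}$ in the same way with $U_{S,N}$. Two applications motivate this form.

**Gradients.** Let $\psi$ be a Lipschitz function with left derivative $\psi'(s)=c_0+\nu((-\infty,s))$, where $\nu$ is a finite signed measure, and put $G=|c_0|+|\nu|(\mathbb R)$. This covers the hinge, absolute, ramp and truncated absolute losses. For $f(w;\cdot)=\psi(M_w)$, let $F=Uf$, assumed finite, and $F_S=U_Sf$. We set $\nabla f=\psi'(M_w)\phi$ and $\nabla F_S=U_S\nabla f$. For $\psi(s)=\max\{s,0\}$, we have $\nabla f=\kappa h_w$ with $b=\phi/\kappa$.

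**Zero-one loss.** Suppose that $\phi$ and $\tau$ depend only on the inputs, and that each pair has a label $\sigma(z,z')\in\{\pm1\}$. A rule $r:\mathcal X^2\to\{\pm1\}$ has risk $\mathrm{Err}(r)=\Pr\{r(X,X')\ne\sigma(Z,Z')\}$. Let $r_w=1$ if $M_w>0$ and $r_w=-1$ otherwise. The *excess risk* of $r$ is $\mathrm{Err}(r)-\inf_{w\in\mathcal W}\mathrm{Err}(r_w)$. With $b=-\sigma$,
$$\mathbb I[r_w\ne\sigma]=\mathbb I[\sigma=1]+h_w. \tag{3.1}$$
Hence an empirical risk minimizer over $\mathcal W$ has excess risk at most $2\Delta_n$. The same holds for any other set of pairs, with the corresponding deviation.

All spaces are standard Borel and all sets and maps are Borel, so suprema and near-maximizers can be taken universally measurable. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

### 3.2 Conditional Anti-Concentration

**Assumption 1.** Every $w\in\mathcal W$ satisfies $\|w\|\le R$ and, for all $z\in\mathcal Z$ and $t>0$,
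$$\Pr\{|M_w(z,Z)|\le t\}\le Bt,\qquad \Pr\{|M_w(Z,z)|\le t\}\le Bt.$$
We write $\Lambda=\max\{1,BR\kappa\}$.

Here are three cases in which the assumption holds.

- *Ranking and AUC maximization.* Suppose that the score $\langle w,X\rangle$ has a density bounded by $p$. Then $B=2p$ works for $M_w=\langle w,x-x'\rangle$, and $B=\max\{4p,1\}$ works for the hinge margin $1-\mathrm{sgn}(y-y')\langle w,x-x'\rangle$. If one covariate has conditional density at most $p$ given the others, this covers every $w$ that gives it weight one.
- *Metric learning.* It suffices that the squared learned distance from any fixed point to a random point has a uniformly bounded density near the kinks.
- *Regression on differences.* Let $M_w=\langle w,x-x'\rangle-(y-y')$. If $Y$ has conditional density at most $p$ given $X$, then $B=2p$ works for every $w$ and every constant shift of $\tau$.

## 4 Pairwise Learning with All Pairs

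### 4.1 Upper Bounds

Our main result is the following theorem. It and its corollary are proved in Appendix C.

**Theorem 1 (Uniform convergence).** *Under Assumption 1,*
$$\mathbb E\Delta_n\le C\Lambda\sqrt{\frac{\log n}{n}}.$$
*For $\delta\in(0,1)$, with probability at least $1-\delta$, we have $\Delta_n\le\mathbb E\Delta_n+\sqrt{8\log(1/\delta)/n}$.*

**Corollary 2 (Nonsmooth gradients).** *Suppose that Assumption 1 holds with $\tau+a$ in place of $\tau$, for every $a$ in the support of $\nu$. Then $F$ is differentiable at each $w\in\mathcal W$, and*
$$\Big(\mathbb E\sup_{w\in\mathcal W}\|\nabla F_S(w)-\nabla F(w)\|^2\Big)^{1/2}\le CG\kappa\Lambda\sqrt{\frac{\log n}{n}}.$$

**Remark 1.** The assumption is needed only for the model being evaluated. Let $\Lambda(w)$ be the best parameter for a single $w$ in the ball of radius $R$. Apply Theorem 1 to the classes $\{w:\Lambda(w)\le2^j\}$, $j\ge0$, with confidence parameters $2^{-j-1}\delta$. With probability at least $1-\delta$, every $w$ in the ball then has deviation at most $C\Lambda(w)\sqrt{\log n/n}+\sqrt{8\log(1/\delta)/n}$. For ranking, this compares the population zero-one error with the empirical zero-one error itself, with no margin loss and no dimension factor.

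### 4.2 Lower Bounds

The smooth rate in [12] has no logarithm. The next theorem, proved in Appendix D, shows that ours must have one.

**Theorem 3 (Minimax lower bound).** *Let $n\ge256$ and $1\le R\le n^{1/4}$. There are $\phi,\tau,\sigma,\mathcal W$ and a finite family of distributions with a common input marginal, all satisfying Assumption 1 with $\kappa=1$ and $B=2$, with the following property. Every learner that maps $S$ to a rule has expected excess risk at least $cR\sqrt{\log n/n}$ on some member of the family.*

**Remark 2.** By (3.1), Theorem 1 is sharp. So is Corollary 2. To see this, replace $\phi$ by $(\phi,-\sigma)$ and $w$ by $(w,0)$. The margins are unchanged, and the last coordinate of the gradient of $\max\{M_w,0\}$ is $h_w$.

## 5 Pairwise Learning with Sampled Pairs

### 5.1 A Fixed Budget of Pairs

We next determine how much of the smoothing survives subsampling. The proof is in Appendix E.

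**Theorem 4 (Sampled pairs).**

*(a) Under Assumption 1,*
$$\mathbb E\Delta_{n,N}\le C\Lambda\sqrt{\frac{\log n}{n}}+C\Big(\frac{\Lambda^2}{N}\Big)^{1/3}.$$
*For an average over $N$ independent pairs, the second term alone is an upper bound.*

*(b) Let $R\ge1$ and $N\ge1$. There is a finite family of noiseless ranking problems with $M_w=\langle w,x-x'\rangle$, satisfying Assumption 1 with radius $2R$ and $\kappa=B=2$, with the following property. Suppose a learner sees any number of inputs and the labels of $N$ pairs, whose indices are chosen independently of the sample. Then its expected excess risk is at least $c\min\{1,(R^2/N)^{1/3}\}$ on some member of the family.*

**Remark 3.** For $8\le\Lambda\le n^{1/4}$, Theorems 3 and 4 show that the minimax excess risk from $n$ inputs and $N$ random labelled pairs is of order
$$\min\Big\{1,\ \Lambda\sqrt{\frac{\log n}{n}}+\Big(\frac{\Lambda^2}{N}\Big)^{1/3}\Big\}.$$
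The two terms meet at $N\asymp(n/\log n)^{3/2}/\Lambda$. Thus the conclusion of [4, 6], that linearly many pairs suffice, does not extend to these dimension-free classes under uniform sampling. For fixed $\Lambda$, the average over $\lfloor n/2\rfloor$ disjoint pairs has worst-case deviation of order $n^{-1/3}$. By the argument of Remark 2, this also holds for hinge gradients. The Rademacher chaos bound of [12, Theorem 11] passes through that average, so no extension of it can yield Corollary 2.

**Remark 4.** Both inequalities in Assumption 1 are needed. Regard a whole labelled pair from Theorem 4(b) as one example, and let $h_w(z,z')$ depend only on $z'$. The first inequality still holds. However, $U_S$ is now an average of $n$ independent terms, and the rate is $n^{-1/3}$.

### 5.2 SGD for Nonsmooth and Nonconvex Problems

In this subsection the loss is $f(w;\cdot)=\psi(M_w)+\frac\lambda2\|w\|^2$, with $\psi\ge0$ and $\lambda>0$. We run the algorithm of [12]: $w_1=0$ and
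$$w_{k+1}=w_k-\eta\nabla f(w_k;z_{i_k},z_{j_k}),$$
where $(i_k,j_k)$ is a fresh uniform pair of distinct indices. The next result is proved in Appendix F.

**Theorem 5 (Population gradients).** *Suppose that the hypothesis of Corollary 2 holds on the ball of radius $R=G\kappa/\lambda$. Let $\beta=\lambda+GB\kappa^2$ and $\eta\le1/\beta$. For every $T\ge1$,*
$$\frac1T\sum_{k=1}^T\mathbb E\|\nabla F(w_k)\|^2\le\frac{2F(0)}{\eta T}+4\beta G^2\kappa^2\eta+CG^2\kappa^2\Lambda^2\frac{\log n}{n}.$$

**Remark 5.** Take $\eta\asymp T^{-1/2}$. At $T\asymp n$ the bound has the order $n^{-1/2}$ that [12, Theorem 14] obtains for smooth $\psi$, there with high probability and without weight decay. At $T\asymp n^2$ it reaches $\log n/n$, and longer runs do not make it worse. One example is regression on differences with the loss $\psi(s)=\min\{|s|,1\}$.

## 6 Conclusion

Under conditional anti-concentration, averaging over all pairs replaces smoothness at a worst-case cost of exactly $\sqrt{\log n}$. Independent pairs do not have this effect, and their rate is a cube root. Two questions remain. One is whether the logarithm is needed for the particular feature maps of ranking and metric learning. The other is when the optimal zero-one rate can be attained in polynomial time, since our upper bound for that loss uses exact empirical risk minimization.

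# Appendix

In the proofs of Theorems 1 and 4(a), we replace $(w,\phi,\tau)$ by $(w/R,\phi/\kappa,\tau/(R\kappa))$. This leaves $h_w$ unchanged, and Assumption 1 then holds with $R=\kappa=1$ and $B=\Lambda$. We write $t_l=2^{-l}$ for integers $l\ge-1$.

## A Multiscale Approximation

An *array* is a finite indexed family of points of $\mathcal Z^2$, called *cells*. For $u,w\in\mathcal H$, define three sets of cells:
$$\begin{aligned}
A_r(u)&=\{e:|M_u(e)|\le t_r\},\\
V_r(u,w)&=\{e\in A_r(u):|\langle w-u,\phi(e)\rangle|>t_r/2\},\\
D(u,w)&=\{e:\mathbb I[M_u(e)>0]\ne\mathbb I[M_w(e)>0]\}.
\end{aligned}$$
We use three elementary facts. First, if $|\langle w-u,\phi(e)\rangle|>t$, then one of the vectors $u^+=u\pm t\phi(e)$ satisfies
$$\|w-u^+\|^2\le\|w-u\|^2-t^2. \tag{A.1}$$
Second, the triangle inequality gives
$$A_r(u)\subset A_{r-1}(w)\cup V_r(u,w). \tag{A.2}$$
Third, if $\|w-u\|\le1$, then for every $l\ge0$,
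$$D(u,w)\subset\big(A_l(u)\cap A_l(w)\big)\cup\bigcup_{0\le r<l}\big(V_r(u,w)\cap A_r(w)\big). \tag{A.3}$$
Indeed, on $D(u,w)$ we have $|M_u|+|M_w|=|\langle w-u,\phi\rangle|\le1$. This number is either at most $t_l$ or lies in $(t_r/2,t_r]$ for some $0\le r<l$.

The next lemma approximates $w$ at all scales using a single entropy budget.

**Lemma A.1.** *Fix an array and an integer $L\ge0$. There is a distribution $\Pi$ on a countable set of sequences $(u_0,\dots,u_L)$ in $\mathcal H$, and for each $\|w\|\le1$ a distribution $Q_w$ on the same set, such that:*

*(a) $Q_w$-almost surely, $\|w-u_l\|\le1$ and $|V_r(u_l,w)|\le8^{r-l-1}|A_r(u_l)|$ for all $0\le r\le l\le L$.*

*(b) If $K_l(w)$ is the relative entropy of the law of $(u_0,\dots,u_l)$ under $Q_w$ with respect to its law under $\Pi$, then $\sum_{l=0}^Lt_l^2K_l(w)\le28$.*

*Proof.* Both distributions come from processes that start at $u=0$ and run stages $l=0,\dots,L$. The vector $u_l$ is the value of $u$ when stage $l$ ends.

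Under $\Pi$, a step of stage $l$ selects $r\in\{0,\dots,l\}$ with probability $2^{r-l-2}$. It then draws a uniform cell $e\in A_r(u)$ and a uniform sign, and moves to $u\pm(t_r/2)\phi(e)$. If no $r$ is selected, or if $A_r(u)$ is empty, the stage ends. Each step therefore ends the stage with probability at least $1/2$.

Under $Q_w$, a step finds the least $r\le l$ with $|V_r(u,w)|>8^{r-l-1}|A_r(u)|$. It draws a uniform cell $e\in V_r(u,w)$ and moves to $u\pm(t_r/2)\phi(e)$, with the sign given by (A.1). If there is no such $r$, the stage ends. Every move lowers $\|w-u\|^2$ by at least $t_r^2/4$, so the process terminates and (a) holds.

Consider a move under $Q_w$ and put $s=l-r$. Its probability is at most $8^{s+1}/|A_r(u)|$ under $Q_w$ and equals $2^{-s-3}/|A_r(u)|$ under $\Pi$. The logarithm of the ratio is at most
$$(4s+6)\log2\le5\cdot4^s=20\cdot4^l\cdot\frac{t_r^2}4.$$
Ending a stage contributes at most $\log 2$. Let $\delta_k$ be the decrease of $\|w-u\|^2$ during stage $k$, so that $\sum_k\delta_k\le1$. The sequence $(u_0,\dots,u_l)$ is a function of the choices made up to the end of stage $l$. By data processing,
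$$K_l(w)\le\sum_{k\le l}\big(\log2+20\cdot4^k\,\mathbb E_{Q_w}\delta_k\big).$$
Hence $\sum_l4^{-l}K_l(w)\le\frac43\big(\frac43\log2+20\big)\le28$. ∎

We combine this with a standard change of measure.

**Lemma A.2.** *Let $\epsilon$ be uniform on $\{\pm1\}^m$, and let $\Pi$ be a fixed distribution on a countable set. Given $\epsilon$, draw $\pi$ from a distribution $Q^\epsilon$ on that set. For any Hilbert-valued functions $a_1,\dots,a_m$ of $\pi$, the ratio*
$$\zeta=\frac{\|\sum_i\epsilon_ia_i(\pi)\|}{(\sum_i\|a_i(\pi)\|^2)^{1/2}}\qquad(0/0:=0)$$
*satisfies $\mathbb E\zeta^2\le4\,\mathbb E\,\mathrm{KL}(Q^\epsilon\|\Pi)+2$.*

*Proof.* Fix $\pi$ with the $a_i$ not all zero, and normalize so that $\sum_i\|a_i\|^2=1$. Let $g$ be a standard Gaussian vector in their span. Then
$$\mathbb E_\epsilon e^{\zeta^2/4}=\mathbb E_g\mathbb E_\epsilon e^{\sum_i\epsilon_i\langle g,a_i\rangle/\sqrt2}\le\mathbb E_ge^{\sum_i\langle g,a_i\rangle^2/4}\le\sqrt2,$$
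where the last step is Jensen's inequality with weights $\|a_i\|^2$. For each $\epsilon$, the Donsker–Varadhan inequality gives
$$\mathbb E_{Q^\epsilon}\zeta^2/4\le\mathrm{KL}(Q^\epsilon\|\Pi)+\log\mathbb E_\Pi e^{\zeta^2/4}.$$
Average over $\epsilon$ and use the concavity of the logarithm. ∎

## B Degrees of Pairs Near the Kink

Let $m=\lfloor n/2\rfloor$, and let $z_1,\dots,z_m,z'_1,\dots,z'_m$ be i.i.d. from $\rho$. Consider the array with the cell $(z_i,z'_j)$ in row $i$ and column $j$. Let $L\ge0$ be the largest integer with $t_L\ge\sqrt{\log m/m}$. Then $t_L\asymp\sqrt{\log n/n}$ and $L+1\lesssim\log n$.

For a fixed $w$, each row has $O(\Lambda t_rm)$ cells in $A_r(w)$ with high probability. This can fail for a $w$ that depends on the sample. We show that it holds for all $w$ after a few cells are removed. We use the following case of Talagrand's inequality for control by several points.

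**Lemma B.1** ([15, Theorem 3.1.1], with $q=2$). *Let $\epsilon$ be uniform on $\{\pm1\}^m$ and let $\mathcal A\subset\{\pm1\}^m$ be nonempty. Put $d_{\mathcal A}(\epsilon)=\min_{\alpha,\alpha'\in\mathcal A}|\{j:\epsilon_j\notin\{\alpha_j,\alpha'_j\}\}|$. Then $\mathbb E\,2^{d_{\mathcal A}(\epsilon)}\le\Pr(\mathcal A)^{-2}$.*

**Lemma B.2.** *With probability at least $1-1/m$, for every $w\in\mathcal W$ and $0\le l\le L$ there is a set of cells $X_l(w)$ such that:*

*(a) $|X_l(w)|\lesssim\Lambda m\log m/t_l$.*

*(b) For $0\le r\le l$, every row has at most $36\Lambda t_rm$ cells in $A_r(w)\setminus X_l(w)$.*

*On the same event,*
$$|A_r(w)|\lesssim\Lambda t_rm^2\qquad\text{for all }w\in\mathcal W,\ -1\le r\le L. \tag{B.1}$$

*Proof.* **Step 1: one scale.** Fix $l\le L$ and an integer $k\ge1$. Put $t=t_l$ and $d=18\Lambda tm$, and condition on $z_1,\dots,z_m$. Call a set of cells *light* if every row contains at most $d$ of them. Call it *heavy* if, after any $k$ or fewer columns are deleted, some row still contains more than $2d$ of them. Let $p$ be the probability that $\{|M_w|\le t\}$ is heavy for some $w\in\mathcal W$.

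Draw a second, independent sample of $m$ columns. For fixed $w\in\mathcal W$, the number of new cells in a given row with $|M_w|\le3t$ is binomial with mean at most $d/6$. By Chernoff's bound, it exceeds $d$ with probability at most $2^{-d}\le1/(2m)$. Let $\mathcal B$ be the event that, for some $w\in\mathcal W$, the set $\{|M_w|\le t\}$ is heavy on the first sample and $\{|M_w|\le3t\}$ is light on the second. We have shown that $p\le2\Pr(\mathcal B)$.

Now fix the $2m$ columns, arranged in $m$ couples. Let a uniform sign $\epsilon_j$ decide which member of couple $j$ belongs to the first sample. Starting from $0$ and applying (A.1) at most $4^l$ times, we find for each $w\in\mathcal W$ a vector $u$ with $|M_u-M_w|\le t$ on all $2m^2$ cells. These vectors belong to a set of size at most $(4m^2+1)^{4^l}$ that does not depend on $\epsilon$. Moreover,
$$\{|M_w|\le t\}\subset\{|M_u|\le2t\}\subset\{|M_w|\le3t\}.$$
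So $\mathcal B\subset\bigcup_u\mathcal E_u$, where $\mathcal E_u$ is the set of $\epsilon$ for which $\{|M_u|\le2t\}$ is heavy on the first sample and light on the second.

Take $\epsilon,\epsilon',\epsilon''\in\mathcal E_u$, and let $J=\{j:\epsilon_j=\epsilon'_j=\epsilon''_j\}$. Outside $J$, each column in the first sample of $\epsilon$ lies in the second sample of $\epsilon'$ or of $\epsilon''$. Deleting $J$ therefore leaves at most $2d$ cells of $\{|M_u|\le 2t\}$ in each row, and heaviness forces $|J|>k$.

In the notation of Lemma B.1, this says that $d_{-\mathcal E_u}>k$ on $\mathcal E_u$. Hence $2^k\Pr(\mathcal E_u)^3\le1$, and
$$p\le2(4m^2+1)^{4^l}2^{-k/3}\le\frac1{2m^2}\qquad\text{for }k=k_l:=\lceil C4^l\log m\rceil.$$

The second inequality of Assumption 1 gives the same conclusion with rows and columns exchanged. Take a union bound over these $2(L+1)\le2m$ events. With probability at least $1-1/m$, for all $w\in\mathcal W$ and $0\le r\le L$, there are a set $I_r$ of rows and a set $J_r$ of columns, each of size at most $k_r$, such that:

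- every row has at most $36\Lambda t_rm$ cells of $A_r(w)$ outside the columns $J_r$;
- every column has at most $36\Lambda t_rm$ cells of $A_r(w)$ outside the rows $I_r$.

**Step 2: all scales.** Define
$$X_l(w)=\bigcup_{r=0}^l\{(i,j)\in A_r(w):i\in I_r\text{ or }j\in J_r\}.$$
Then (b) holds. For (a), assign each cell of $X_l(w)$ to the least $r$ at which it enters the union. At most $2k_0m$ cells are assigned to $r=0$.

A cell $(i,j)$ assigned to $r\ge1$ lies in $A_{r-1}(w)$, so minimality gives $i\notin I_{r-1}$ and $j\notin J_{r-1}$. Each row in $I_r$ and each column in $J_r$ therefore contains at most $36\Lambda t_{r-1}m$ such cells. Their total number is at most $72k_r\Lambda t_{r-1}m\lesssim\Lambda m\log m/t_r$. Summing over $r\le l$ proves (a).

Finally, for $0\le r\le L$ we have $\log m/(mt_r)\le t_r$, so (a) and (b) imply (B.1). The case $r=-1$ is trivial. ∎

## C Proofs of Theorem 1 and Corollary 2

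*Proof of Theorem 1.* **Step 1: reduction to the array.** The statistic $U_Sg$ is the average, over permutations $\varpi$ of $\{1,\dots,n\}$, of
$$\frac1{m^2}\sum_{i,j\le m}g(z_{\varpi(i)},z_{\varpi(m+j)}). \tag{C.1}$$
By convexity, $\mathbb E\Delta_n$ is at most the expected uniform deviation on the array of Appendix B. Replace the population mean by the average over an independent copy of the array. Pass from one array to the other by replacing first the rows and then the columns.

By symmetrization, replacing the rows costs at most $2\mathcal R$, where
$$\mathcal R=\mathbb E\sup_{w\in\mathcal W}\Big\|\frac1m\sum_{i=1}^m\epsilon_iH_i(w)\Big\|,\qquad H_i(u)=\frac1m\sum_{j=1}^mh_u(z_i,z'_j).$$
Replacing the columns gives the same expression for the transposed kernel, which also satisfies Assumption 1. It thus suffices to bound $\mathcal R$. The failure event of Lemma B.2 contributes at most $1/m$. Fix an array outside this event, and take $\Pi$ and $Q_w$ from Lemma A.1.

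**Step 2: the approximation error.** For $a=(a_1,\dots,a_m)$, write
$$|a|_1=\frac1m\sum_i\|a_i\|,\qquad |a|_2=\Big(\frac1m\sum_i\|a_i\|^2\Big)^{1/2}.$$
Let $w\in\mathcal W$, and let $(u_l)$ be in the support of $Q_w$. We claim that $H(w)-H(u_l)=a+a'$ with
$$|a|_2\le C_1\Lambda t_l,\qquad |a'|_1\le C_1\frac{\Lambda\log m}{mt_l}, \tag{C.2}$$
for an absolute constant $C_1\ge1$.

Only cells of $D(u_l,w)$ contribute to the difference, each with norm at most $1/m$. Let $a'$ collect those in $X_l(w)$. Lemma B.2(a) gives the bound on $|a'|_1$.

Split the other cells according to (A.3). By Lemma B.2(b), those in $A_l(w)$ contribute at most $36\Lambda t_l$ to $|a|_2$. For $r<l$, (A.2) and Lemma A.1(a) give $|A_r(u_l)|\le|A_{r-1}(w)|+|A_r(u_l)|/8$. With (B.1) and Lemma A.1(a) again, this yields
$$|V_r(u_l,w)|\lesssim8^{r-l}\Lambda t_rm^2.$$
Consider the fraction of each row that lies in $(V_r(u_l,w)\cap A_r(w))\setminus X_l(w)$. These fractions have maximum at most $36\Lambda t_r$ and mean $\lesssim8^{r-l}\Lambda t_r$. Their root mean square is therefore
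$$\lesssim8^{(r-l)/2}\Lambda t_r=2^{(r-l)/2}\Lambda t_l.$$
Summing over $r<l$ proves (C.2).

**Step 3: chaining.** Put $\xi_0=H(u_0)$ and $\xi_l=H(u_l)-H(u_{l-1})$ for $l\ge1$. On the support of $Q_w$ with $w\in\mathcal W$, each $\xi_l$ has a decomposition satisfying (C.2) with the constant $3C_1$. For $l=0$ this holds because $|\xi_0|_2\le1$.

For every $(u_0,\dots,u_l)$ whose $\xi_l$ has such a decomposition, fix one and call its first part $a^{(l)}$. Set $a^{(l)}=0$ otherwise. Thus $a^{(l)}$ depends on $(u_0,\dots,u_l)$ and not on $w$.

On a fixed array, $H(w)$ takes finitely many values. Given $\epsilon$, let $w=w(\epsilon)$ attain the supremum in $\mathcal R$, and draw $(u_l)$ from $Q_w$. Write
$$H(w)=\big(H(w)-H(u_L)\big)+\sum_{l=0}^L\xi_l.$$
The first term and the second parts of all the $\xi_l$ have total $|\cdot|_1$-norm
$$\lesssim\Lambda t_L+\sum_{l\le L}\frac{\Lambda\log m}{mt_l}\lesssim\Lambda t_L.$$
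For the first parts, apply Lemma A.2 with $\pi=(u_0,\dots,u_l)$, then the Cauchy–Schwarz inequality and Lemma A.1(b):
$$\sum_{l=0}^L\mathbb E\Big\|\frac1m\sum_i\epsilon_ia_i^{(l)}\Big\|\le\frac{3C_1\Lambda}{\sqrt m}\sum_{l=0}^Lt_l\sqrt{4\,\mathbb EK_l(w)+2}\lesssim\Lambda\sqrt{\frac{L+1}m}.$$
Hence $\mathcal R\lesssim\Lambda\sqrt{\log n/n}$.

Changing one example changes $\Delta_n$ by at most $4/n$, so McDiarmid's inequality gives the second assertion. ∎

*Proof of Corollary 2.* The function $\psi$ is differentiable away from the countably many atoms of $\nu$. For $w\in\mathcal W$, the margin $M_w$ avoids these atoms almost surely. Dominated convergence gives $\nabla F(w)=U\nabla f(w;\cdot)$. Next,
$$\nabla f(w;\cdot)=c_0\phi+\kappa\int\mathbb I[M_w-a>0]\,\frac\phi\kappa\,\nu(da).$$
Theorem 1 applies to each integrand. Bounded differences give $\mathrm{Var}(\Delta_n)\le4/n$, so its bound also holds in $L^2$. Writing $U_S$ as an average of means over disjoint pairs gives $\mathbb E\|U_S\phi-U\phi\|^2\le\kappa^2/m$. Minkowski's inequality now gives the claim. ∎

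## D Proof of Theorem 3

The construction places an independent estimation problem at each of about $\log n$ margin scales, and divides the squared norm equally among them.

Let $q=\lfloor\frac18\log_2n\rfloor\ge1$. For $l\in\{q+1,\dots,2q\}$, put
$$d_l=\Big\lfloor\frac{4^lR^2}{9q}\Big\rfloor,\qquad\beta_l=\frac14\sqrt{\frac{d_l}n}.$$
Since $4^{q+1}\ge9q$ and $4^{2q}R^2\le n$, we have $4^lR^2/(18q)\le d_l\le n$.

An input is $x=(v,(a_l)_l)$. Its coordinates are independent, with $v$ uniform on $[0,1)$ and $a_l$ uniform on $\{1,\dots,d_l\}$. The family is indexed by signs $\theta=(\theta_{l,a})$. Given $x$, the output $y=(y_l)_l$ consists of independent signs with $\mathbb E[y_l\mid x]=\beta_l\theta_{l,a_l}$.

For a pair $(z,z')$, let $\tau=(v+v')\bmod1$. If $\tau\in(2^{-l},2^{1-l}]$ for one of the chosen $l$, set $\phi=\mathbf e_{l,a_l}$ and $\sigma=y_l$, where the $\mathbf e_{l,a}$ are orthonormal. Otherwise set $\phi=0$ and $\sigma=-1$. Let $\mathcal W$ consist of the vectors
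$$w_\theta=\sum_{(l,a):\,\theta_{l,a}=1}3\cdot2^{-l}\,\mathbf e_{l,a}.$$

We check Assumption 1. First, $\|w_\theta\|^2\le9\sum_l4^{-l}d_l\le R^2$. The margin equals $3\cdot2^{-l}-\tau\ge\tau/2$ when $\tau\in(2^{-l},2^{1-l}]$ and $\theta_{l,a_l}=1$, and it equals $-\tau$ otherwise. Since $\tau$ is uniform given either example, the assumption holds with $B=2$.

The rule $r_{w_\theta}$ is the Bayes rule under $\theta$. The excess risk of any rule $r$ is therefore at least
$$\sum_l\beta_l\Pr\{\tau\in(2^{-l},2^{1-l}],\ r(X,X')\ne\theta_{l,a_l}\}.$$

We finish with Assouad's argument. If two sign vectors differ only at $(l,a)$, the relative entropy between the two laws of $S$ is
$$\frac n{d_l}\,\beta_l\log\frac{1+\beta_l}{1-\beta_l}\le\frac{8n\beta_l^2}{3d_l}=\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Under a uniform prior on $\theta$, every estimate of $\theta_{l,a}$ thus errs with probability at least $1/4$. Apply this to the learner's prediction at each fixed test pair. The average excess risk is at least
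$$\frac14\sum_l2^{-l}\beta_l\ge\frac q{16}\cdot\frac R{\sqrt{18qn}}\ge cR\sqrt{\frac{\log n}n}.\qquad∎$$

## E Proof of Theorem 4

### E.1 Upper Bound

We first treat independent cells, with the normalization $R=\kappa=1$.

**Lemma E.1.** *Let $\mu$ be a distribution on $\mathcal Z^2$, let $\Gamma\ge1$, and let $\ell\ge0$ be an integer. Suppose that $\mu\{|M_w|\le t_r\}\le\Gamma t_r$ for all $w\in\mathcal W$ and $0\le r\le\ell$. If $\mu_N$ is the empirical measure of $N$ independent draws, then*
$$\mathbb E\sup_{w\in\mathcal W}\|\mu_Nh_w-\mu h_w\|\lesssim\Gamma t_\ell+4^\ell/N.$$

*Proof.* Take an array of $2N$ independent cells $e_{k,\pm}\sim\mu$, and independent uniform signs $\epsilon_k$. Call the cells $e_{k,\epsilon_k}$ *selected* and the others *ghosts*. Let $\mu_N$ be the empirical measure of the selected cells. It suffices to bound the expected deviation at an arbitrary $w\in\mathcal W$ chosen as a function of the selected cells. The ghosts are independent of these, so Jensen's inequality gives
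$$N\,\mathbb E\|\mu_Nh_w-\mu h_w\|\le\mathbb E\Big\|\sum_k\epsilon_kH_k(w)\Big\|,\qquad H_k(u)=h_u(e_{k,+})-h_u(e_{k,-}).$$
Draw $(u_0,\dots,u_\ell)$ from the distribution $Q_w$ of Lemma A.1 for this array. Since $K_l(w)\le28\cdot4^l$, Lemma A.2, applied conditionally on the array, gives $\mathbb E\zeta^2\lesssim4^l$ for any coefficients determined by $(u_0,\dots,u_l)$.

Fix $0\le r\le l\le\ell$. Let $p=|A_r(u_l)|$, and let $p'$ and $g$ be the numbers of ghosts in $A_r(u_l)$ and $A_{r-1}(w)$, respectively. Then $\mathbb Eg\le2\Gamma t_rN$. By (A.2) and Lemma A.1(a), $p'\le g+p/8$. Also,
$$p-2p'=\sum_k\epsilon_k\big(\mathbb I[e_{k,+}\in A_r(u_l)]-\mathbb I[e_{k,-}\in A_r(u_l)]\big)\le\zeta\sqrt p\le p/4+\zeta^2,$$
where $\zeta$ is the ratio of Lemma A.2 for these coefficients. It follows that $p\le4g+2\zeta^2$, and so $\mathbb E|A_r(u_l)|\lesssim\Gamma t_rN+4^l$. By (A.3) and Lemma A.1(a),
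$$\mathbb E|D(u_l,w)|\le\sum_{r=0}^l8^{r-l}\,\mathbb E|A_r(u_l)|\lesssim\Gamma t_lN+4^l. \tag{E.1}$$

For $l\ge1$,
$$\sum_k\|H_k(u_l)-H_k(u_{l-1})\|^2\le2|D(u_l,w)|+2|D(u_{l-1},w)|,$$
and $\sum_k\|H_k(u_0)\|^2\le4N$. Telescope $H(w)$ along $u_0,\dots,u_\ell$. Bound the remainder by $|D(u_\ell,w)|$, and bound each increment by Lemma A.2 and the Cauchy–Schwarz inequality. With (E.1), this gives
$$\mathbb E\Big\|\sum_k\epsilon_kH_k(w)\Big\|\lesssim\Gamma t_\ell N+4^\ell+\sum_{l=0}^\ell2^l\sqrt{\Gamma t_lN+4^l}\lesssim\Gamma t_\ell N+4^\ell.$$
In the last step, the sum is $\lesssim2^\ell\sqrt{\Gamma t_\ell N}+4^\ell$. ∎

*Proof of Theorem 4(a).* For independent pairs, apply Lemma E.1 with $\mu=\rho\otimes\rho$, $\Gamma=\Lambda$ and $t_\ell\asymp(\Lambda N)^{-1/3}$.

For pairs drawn from $S$, take $L$ from Appendix B and define
$$\Gamma_S=1+\sup_{w\in\mathcal W}\max_{0\le r\le L}t_r^{-1}\,U_S\mathbb I[|M_w|\le t_r].$$
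By (C.1), convexity and (B.1), we have $\mathbb E\Gamma_S\lesssim\Lambda+1/(mt_L)\lesssim\Lambda$.

Let $\ell$ be the largest integer in $[0,L]$ with $t_\ell\ge(\Lambda N)^{-1/3}$. Apply Lemma E.1 conditionally on $S$, with $\mu=U_S$ and $\Gamma=\Gamma_S$. Then
$$\mathbb E\sup_{w\in\mathcal W}\|U_{S,N}h_w-U_Sh_w\|\lesssim\Lambda t_\ell+4^\ell/N\lesssim\Lambda t_L+(\Lambda^2/N)^{1/3}.$$
Adding the bound of Theorem 1 gives the claim. ∎

### E.2 Lower Bound

*Proof of Theorem 4(b).* Let $\gamma=\min\{1/2,(R^2/(4N))^{1/3}\}$ and $d=\lceil R^2/\gamma^2\rceil\ge4$. An input is $x=v\mathbf e_0+\mathbf e_a$, where $v$ is uniform on $[0,1]$ and the *type* $a$ is independent and uniform on $\{1,\dots,d\}$. For $\theta\in\{0,1\}^d$, let
$$w_\theta=\mathbf e_0+\gamma\sum_a\theta_a\mathbf e_a,\qquad y=\langle w_\theta,x\rangle.$$
Set $\sigma=1$ if $y>y'$ and $\sigma=-1$ otherwise, and let $\mathcal W$ be the set of all $w_\theta$. We have $\|w_\theta\|\le2R$ and $\|x-x'\|\le2$, and every score has density at most $1$. So Assumption 1 holds with $B=2$, and the best risk is zero.

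Draw $\theta$ uniformly. Call a pair of inputs *$a$-pivotal* if flipping $\theta_a$ changes its label. This property does not depend on $\theta_a$. It holds exactly when one input has type $a$, the other does not, and $v-v'$ lies in a certain interval of length $\gamma$ inside $[-\gamma,\gamma]$. On $[-\gamma,\gamma]$, the density of $v-v'$ is between $1/2$ and $1$.

Let $E_a$ be the event that no labelled training pair is $a$-pivotal, while the test pair is $a$-pivotal and its first input has type $a$. Given $\theta$, the training condition fails with probability at most $2N\gamma/d\le1/2$. Independently, the test condition holds with probability at least $\frac1d(1-\frac1d)\frac\gamma2\ge\frac\gamma{4d}$. Hence $\Pr(E_a)\ge\gamma/(8d)$.

The events $E_a$ are disjoint, and $E_a$ does not depend on $\theta_a$. On $E_a$, flipping $\theta_a$ changes the test label but nothing the learner sees. The learner therefore errs with conditional probability $1/2$, and its average risk is at least $\gamma/16$. ∎

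## F Proof of Theorem 5

We have $|\psi'|\le G$ and $\eta\lambda\le1$, so
$$\|w_{k+1}\|\le(1-\eta\lambda)\|w_k\|+\eta G\kappa.$$
All iterates thus lie in the ball of radius $R$, and all stochastic gradients have norm at most $2G\kappa$.

For $w,w'$ in this ball,
$$|\psi'(M_w)-\psi'(M_{w'})|\le\int\mathbb I\big[|M_w-a|\le\kappa\|w-w'\|\big]\,|\nu|(da).$$
The right-hand side has expectation at most $GB\kappa\|w-w'\|$. Hence $\nabla F$ is $\beta$-Lipschitz on the ball.

Given $S$ and $w_k$, the stochastic gradient has mean $\nabla F_S(w_k)$. Therefore
$$\begin{aligned}
\mathbb E[F(w_{k+1})\mid S,w_k]&\le F(w_k)-\eta\langle\nabla F(w_k),\nabla F_S(w_k)\rangle+2\beta G^2\kappa^2\eta^2\\
&\le F(w_k)-\frac\eta2\|\nabla F(w_k)\|^2+\frac\eta2\sup_{\|w\|\le R}\|\nabla F_S(w)-\nabla F(w)\|^2+2\beta G^2\kappa^2\eta^2.
\end{aligned}$$
The weight decay cancels inside the supremum, so Corollary 2 bounds its expectation. Taking expectations, summing over $k\le T$ and using $F\ge0$ gives the theorem. ∎
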